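# Offline Reinforcement Learning with Learned Finite Differences: Regret Linear in the Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich and Moitra showed that offline reinforcement learning with linear features and inherent Bellman error $\varepsilon$ can match any policy covered by the data up to an error of order $\sqrt\varepsilon$, and that the square root is unavoidable. They asked whether it remains unavoidable when the covered policy is optimal. We show that it does not: a polynomial-time algorithm has regret linear in $\varepsilon$. More generally, for each $\kappa\in(0,1]$, it achieves $1+\kappa$ times the regret of any covered policy, plus a misspecification term of order $\varepsilon/\kappa$. A lower bound shows that this tradeoff is optimal. The method treats policy evaluation as a directional derivative of a plug-in objective, expresses the derivative through central differences, and learns the directions and lengths of those differences from the data.

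## 1 Introduction

We consider the problem of choosing, from logged data alone, a policy with small regret

$$
\mathrm{Reg}(\pi)\equiv J^*-J(\pi),\qquad J(\pi)\equiv\mathbb E^\pi\Big[\sum_{h=1}^H r_h(x_h,a_h)\Big],\qquad J^*\equiv\max_\pi J(\pi),
$$

in an unknown Markov decision process (MDP). The learner has $n$ logged transitions and known features $\phi_h(x,a)\in\mathbb R^d$. The features may be misspecified: the greedy Bellman backup of a linear function is only assumed to lie within $\varepsilon$ of a linear function. This quantity, the *inherent Bellman error*, is the classical measure of misspecification for value iteration [13].

Logged data rarely explore every direction. One therefore competes with policies $\pi$ whose mean features are covered by the data, as measured by a coefficient $C_\pi$. Golowich and Moitra [6] gave an efficient algorithm that falls short of $J(\pi)$ by at most $C_\pi(\sqrt\varepsilon+n^{-1/2})$, up to polynomial factors in the problem parameters and logarithms. They also proved that no algorithm improves on $\sqrt\varepsilon$. Online learners pay only linearly in $\varepsilon$ [16], so misspecification appears to be more costly offline.

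However, the comparator in their lower bound is suboptimal. They left open whether the dependence becomes linear when the data cover an *optimal* policy [6, Section 1.1].

We answer this question affirmatively. Given $\kappa\in(0,1]$, our algorithm returns a policy $\hat\pi$ such that, with high probability and simultaneously for all $\pi$,

$$
\mathrm{Reg}(\hat\pi)\le(1+\kappa)\,\mathrm{Reg}(\pi)+(1+C_\pi)\,\mathrm{poly}(d,H,B)\Big(\frac{\varepsilon}{\kappa}+\tilde O(n^{-1/2})\Big). \tag{1}
$$

Here $B$ is the usual bound on coefficient norms. Taking $\kappa=1$ and $\pi$ optimal gives regret linear in $\varepsilon$. Taking $\kappa=\sqrt\varepsilon$ recovers the rate of [6] for arbitrary comparators.

Our starting point is an idea of Gupta and Huang [8] from decision-focused learning. The payoff of a plug-in decision is a directional derivative of the plug-in objective, so it can be approached through differences of objective values. Inherent Bellman error controls exactly these values. A difference with step $\gamma$ magnifies the error to $\varepsilon/\gamma$, while perturbing the decision by $\gamma$ can cost $\gamma$. Balancing the two gives $\sqrt\varepsilon$. We avoid this balance by replacing the step with a matrix and optimizing that matrix together with the value function.

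The resulting objective is non-convex, but every approximate stationary point satisfies our guarantee, so projected gradient descent suffices. The algorithm takes upper bounds on $\varepsilon$ and $B$ as inputs and returns a randomized policy. We have not optimized the polynomial factors.

### 1.1 Contributions

- We construct a smooth surrogate whose stationary points certify the regret of an associated policy (Lemma 3.4) and can be found in polynomial time (Lemma 2.2).
- We prove (1) (Theorem 3.5). To our knowledge, this is the first guarantee linear in the inherent Bellman error that requires coverage of only an optimal policy, even among inefficient algorithms.
- We show that the dependence on $\varepsilon$, $\kappa$ and coverage is optimal (Theorem 4.1). Against comparators with coverage $C$ and regret at most $\Delta$, the minimax cost of misspecification is $C\varepsilon+\sqrt{C\varepsilon\Delta}$, up to polynomial factors in $d,H,B$.

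### 1.2 Related Work

Fitted value iteration has error linear in $\varepsilon$ when the data cover all policies [13]. Pessimistic methods need only single-policy coverage, but they usually assume more about the model. Jin et al. [9] treat linear MDPs, while Zanette et al. [17] and Xie et al. [15] require closure under the backups of a whole policy class. Our objective shares with the latter two the principle of minimizing an initial value while keeping empirical Bellman residuals small. Recent efficient algorithms under exact linear Bellman completeness [3, 7, 12] are online and collect their own data.

The closest work is [6]. It uses greedy policies perturbed by isotropic Gaussian noise of a fixed scale, and shows, by differentiating the smoothed plug-in objective, that their backups are approximately linear. Our Lemma 3.1 is an anisotropic, reweighted version of that result. Our lower bound also borrows the shape of their second-step features, but replaces their chain of states with a two-state calculation. The new elements of the upper bound are the learned perturbation and the argument that converts stationarity into a multiplicative regret bound.

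Perturbed optimizers [2], zeroth order representations of smoothed gradients [4, 14], and the analysis of non-convex projected gradient descent [5] are established tools. Rewarding a perturbation for its log-determinant is familiar from variational inference and from maximum-volume inscribed ellipsoids [11].

### 1.3 Notation and Preliminaries

The symbol $\lesssim$ hides universal constants. Unmarked norms are Euclidean for vectors and Frobenius for matrices, and $\|v\|_\Lambda^2=v^\top\Lambda v$.

The MDP has a known initial state $x_1$, measurable state spaces, transition kernels $P_h$, and mean rewards $r_h\in[0,1]$. The action set is finite but may be arbitrarily large. An oracle returns

$$
\hat a_h(x,t)\in\arg\max_a\,t^\top\phi_h(x,a),
$$

with a fixed tie-breaking rule. The *plug-in objective* is $V_h(x,t)\equiv\max_a t^\top\phi_h(x,a)$, with $V_{H+1}\equiv0$. We write $(P_hf)(x,a)=\mathbb E[f(x_{h+1})\mid x_h=x,a_h=a]$, and we measure nonlinearity by the seminorm

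$$
\mathrm{dist}_h(g)\equiv\inf_w\|g-w^\top\phi_h\|_\infty .
$$

**Assumption 1.1 (Boundedness).** For all $h,x,a$, $\|\phi_h(x,a)\|\le1$. For all $h,w$, $\|w\|\le B\|w^\top\phi_h\|_\infty$.

In particular, $B\ge1$ and the infimum above is attained.

**Assumption 1.2 (Inherent Bellman Error).** For some $\varepsilon>0$ and all $h,t$,

$$
\mathrm{dist}_h(r_h)\le\varepsilon,\qquad \mathrm{dist}_h\big(P_hV_{h+1}(\cdot,t)\big)\le\varepsilon\|t\|.
$$

The usual definition bounds $\mathrm{dist}_h(r_h+P_hV_{h+1}(\cdot,t))$ whenever $\|t^\top\phi_{h+1}\|_\infty\le1$. It implies Assumption 1.2 with $\varepsilon$ at most doubled: set $t=0$, subtract, and use positive homogeneity.

The data are tuples $(h_j,X_j,A_j,Y_j,X_j')$, $j=1,\dots,n$, and may be collected adaptively. Given the earlier tuples and $(h_j,X_j,A_j)$, the reward $Y_j\in[0,1]$ has mean $r_{h_j}(X_j,A_j)$, and $X_j'\sim P_{h_j}(\cdot\mid X_j,A_j)$. With $\varphi_j=\phi_{h_j}(X_j,A_j)$, define

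$$
\Lambda_h=\frac1n\Big(I+\sum_{j:h_j=h}\varphi_j\varphi_j^\top\Big),\qquad
\hat T_hf=(n\Lambda_h)^{-1}\sum_{j:h_j=h}\varphi_j\big(Y_j+f(X_j')\big).
$$

The coverage of a policy is

$$
C_\pi\equiv\max_h\big\|\mathbb E^\pi[\phi_h(x_h,a_h)]\big\|_{\Lambda_h^{-1}}\le\sqrt n .
$$

This is no larger than the coverage parameter of [6], which sums over $h$.

## 2 A Surrogate with Learned Differences

By Danskin's theorem, the payoff under $q$ of the action chosen for $t$ is

$$
q^\top\phi_h\big(x,\hat a_h(x,t)\big)=\frac{\partial}{\partial\gamma}V_h(x,t+\gamma q)\Big|_{\gamma=0},
$$

whenever the derivative exists. The central-difference loss of [8] replaces the right side by $\big(V_h(x,t+\gamma q)-V_h(x,t-\gamma q)\big)/(2\gamma)$. In our problem $q$ is unknown, so we take differences along all $d$ columns of a matrix $M$.

Let $\Theta=[\theta,M]\in\mathbb R^{d\times(d+1)}$, and let $u$ be uniform on $[-1,1]^d$. Define

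$$
W_h(x,\Theta)\equiv\mathbb E\,V_h(x,\theta+Mu).
$$

A tuple $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_H)$ defines a policy $\pi_{\boldsymbol\Theta}$ that draws a fresh $u$ at step $h$ and plays $\hat a_h(x_h,\theta_h+M_hu)$.

Fix $\kappa\in(0,1]$ and $\delta\in(0,1)$, and set $\iota=\log(2ndHB/\delta)$. For a sufficiently large universal constant $c_0$, let

$$
R=2BH,\qquad \tau=\frac{32R^2d\,\varepsilon}{\kappa}+\frac1{\sqrt n},\qquad \beta=c_0BRd\sqrt{\frac\iota n},\qquad \Gamma=H(d\tau+\beta).
$$

We assume $\tau\le1/d$, since otherwise $\Gamma\ge H$ and every policy satisfies our final bound. The parameter sets are

$$
\mathcal K=\{\Theta:\|\theta\|\le R,\ \|M\|_{\rm op}\le R/\sqrt d\},\qquad
\mathcal K_m=\{\Theta\in\mathcal K:\sigma_{\min}(M)\ge m\}.
$$

On $\mathcal K$ we have $\|\theta+Mu\|\le2R$ for every $u\in[-1,1]^d$.

Let $N_h(v)=(\|v\|_{\Lambda_h}^2+1/n)^{1/2}$. For $C\ge1$, define

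$$
L_C(\boldsymbol\Theta)=W_1(x_1,\Theta_1)+C\sum_{h=1}^HN_h\big(\theta_h-\hat T_hW_{h+1}(\cdot,\Theta_{h+1})\big),
$$

$$
F_C(\boldsymbol\Theta)=L_C(\boldsymbol\Theta)-C\tau\sum_{h=1}^H\log|\det M_h| .
$$

Call $\boldsymbol\Theta\in\mathcal K_{\tau/4}^H$ *stationary* for $F_C$ if

$$
\langle\nabla F_C(\boldsymbol\Theta),\boldsymbol\Theta'-\boldsymbol\Theta\rangle\ge-\tau\qquad\text{for all }\boldsymbol\Theta'\in\mathcal K^H. \tag{2}
$$

**Algorithm.**

1. For each power of two $C\in[1,2\sqrt n]$, find a stationary point $\boldsymbol\Theta^C$ of $F_C$, and an estimate $\hat L_C$ of $L_C(\boldsymbol\Theta^C)$ with error at most $\Gamma$.
2. Choose $\hat C$ maximizing $\hat L_C-4C\Gamma$, and return $\hat\pi=\pi_{\boldsymbol\Theta^{\hat C}}$.

### 2.1 Properties of the Surrogate

Let $u^{i\pm}$ denote $u$ with coordinate $i$ replaced by $\pm1$.

**Lemma 2.1 (Basic Properties).** Fix $h,x,\Theta$. Write $g(u)=V_h(x,\theta+Mu)$ and $z(u)=\phi_h(x,\hat a_h(x,\theta+Mu))$.

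a) $W_h(x,\cdot)$ is 1-Lipschitz, and $W_h(x,\Theta)\ge V_h(x,\theta)$.

b) If $M$ is invertible, then $W_h(x,\cdot)$ is differentiable at $\Theta$, and

$$
\langle\nabla W_h(x,\Theta),\Theta'\rangle=\mathbb E\big[(\theta'+M'u)^\top z(u)\big].
$$

At $\Theta'=\Theta$, this equals $W_h(x,\Theta)$.

c) For every affine function $\psi$ and every coordinate $i$,

$$
\mathbb E\big[\psi(u)(Me_i)^\top z(u)\big]=\tfrac12\mathbb E\big[(\psi g)(u^{i+})-(\psi g)(u^{i-})\big]-(\partial_i\psi)\,\mathbb E\,g(u).
$$

d) On $\mathcal K_m$, the map $\nabla W_h(x,\cdot)$ is $\mathrm{poly}(d,R,1/m)$-Lipschitz, uniformly in $x$.

With $\psi=1$, part (c) says that the policy's mean feature along a column of $M$ is *exactly* an average of the central differences of [8]. There is no truncation error, so the columns need not be short.

**Lemma 2.2 (Efficient Computation).** With probability at least $1-\delta/2$, Step 1 can be completed using $\mathrm{poly}(n,d,H,B,\log(1/\delta))$ oracle calls and arithmetic operations, counting singular value decompositions as polynomial-time operations.

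Appendix A gives the procedure and proves Lemma 2.2. All other proofs are in Appendix B.

## 3 Performance Guarantees

Assumptions 1.1 and 1.2 hold throughout this section.

**Key Intuition.** Evaluating $\pi_{\boldsymbol\Theta}$ requires backing up $q^\top\phi_h$, where $q$ is an action-value parameter. By Lemma 2.1(c), this quantity is a combination of central differences with total weight $\|M^{-1}q\|_1$. Its misspecification is therefore proportional to $\varepsilon\|M^{-1}q\|_1$.

The log-determinant pays for this error. Widening the perturbation along $q$ increases $\log|\det M|$ at a rate proportional to the same norm. By Lemma 2.1(b), the first-order effect of that widening on $W_h$ is to reweight the distribution of $u$. Stationarity thus certifies the value of a slightly reweighted policy.

Reweighting could change a policy's value by much more than $\varepsilon$. It changes the *regret* by at most a factor $1+\kappa$, however, because regret is an expectation of nonnegative action gaps. This factor is harmless when the comparator has zero regret.

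### 3.1 Approximation Error

**Lemma 3.1 (Misspecification of a Directional Derivative).** Let $\Theta\in\mathcal K$ with $M$ invertible, let $q\in\mathbb R^d$, and let $\|v\|_1\le1$. The function $f(x)=\langle\nabla W_{h+1}(x,\Theta),[q,qv^\top]\rangle$ satisfies

$$
\mathrm{dist}_h(P_hf)\le4R\varepsilon\,\|M^{-1}q\|_1 .
$$

Also, $\mathrm{dist}_h(P_hW_{h+1}(\cdot,\Theta))\le2R\varepsilon$.

### 3.2 A Uniform Error Bound

Define the class of linearizations

$$
\mathcal F_h=\big\{x\mapsto\langle\nabla W_h(x,\Theta),\Theta'\rangle:\ \Theta\in\mathcal K_{\tau/4},\ \Theta'\in\mathcal K\big\},\qquad\mathcal F_{H+1}=\{0\}.
$$

By Lemma 2.1(b), its members are bounded by $2R$, and it contains $W_h(\cdot,\Theta)$ for every $\Theta\in\mathcal K_{\tau/4}$.

**Lemma 3.2 (Uniform Regression Error).** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $h$, $f\in\mathcal F_{h+1}$, $w\in\mathbb R^d$ and $b\le1$,

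$$
\|r_h+P_hf-w^\top\phi_h\|_\infty\le b\quad\Longrightarrow\quad\|w-\hat T_hf\|_{\Lambda_h}\le b+\beta .
$$

### 3.3 Regret Bounds

The next two lemmas bound $L_C$ from opposite sides.

**Lemma 3.3 (Covered Policies).** On $\mathcal E$, for every $C\ge1$, every $\boldsymbol\Theta\in\mathcal K_{\tau/4}^H$, and every $\pi$ with $C_\pi\le C$,

$$
L_C(\boldsymbol\Theta)\ge J(\pi)-C\Gamma .
$$

**Lemma 3.4 (Stationarity Certifies Regret).** On $\mathcal E$, for every $C\ge1$ and every stationary point $\boldsymbol\Theta$ of $F_C$,

$$
\mathrm{Reg}(\pi_{\boldsymbol\Theta})\le(1+\kappa)\big(J^*-L_C(\boldsymbol\Theta)+4C\Gamma\big).
$$

Lemma 3.4 assumes no coverage, which is why the algorithm can select $C$ from the data.

**Theorem 3.5 (Regret Bound).** With probability at least $1-\delta$, simultaneously for all policies $\pi$,

$$
\mathrm{Reg}(\hat\pi)\le(1+\kappa)\,\mathrm{Reg}(\pi)+28\max\{1,C_\pi\}\,\Gamma,
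\qquad
\Gamma\lesssim B^2H^2d\Big(\frac{Hd\,\varepsilon}{\kappa}+\sqrt{\frac\iota n}\Big).
$$

**Corollary 3.6 (Optimal and Near-Optimal Comparators).** Each of the following holds with probability at least $1-\delta$.

i) If $\kappa=1$, then for every optimal policy $\pi^*$,

$$
\mathrm{Reg}(\hat\pi)\lesssim(1+C_{\pi^*})\,B^2H^2d\,\big(Hd\,\varepsilon+\sqrt{\iota/n}\big).
$$

ii) Given $C\ge1$ and $\Delta>0$, take $\kappa=\min\{1,\sqrt{C\varepsilon/\Delta}\}$. Then every $\pi$ with $C_\pi\le C$ and $\mathrm{Reg}(\pi)\le\Delta$ satisfies

$$
J(\pi)-J(\hat\pi)\lesssim B^2H^3d^2\big(C\varepsilon+\sqrt{C\varepsilon\Delta}\big)+CB^2H^2d\sqrt{\iota/n}.
$$

Both parts follow by substitution. Part (i) answers the question in [6], with no logarithmic factor multiplying $\varepsilon$.

## 4 Matching Lower Bounds

Both misspecification terms in Corollary 3.6(ii) are necessary, however much data is available.

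**Theorem 4.1 (Optimality of the Tradeoff).** Fix $C\ge2$, $0<\varepsilon\le1/(8C)$, an even $n$, and any algorithm. For each statement below, there are an MDP, a data design, and a policy $\pi$ with $C_\pi\le2C$ for which it holds. The MDP has $d=2$, $H\le2$ and three actions, and satisfies Assumptions 1.1 and 1.2 with $B=5$.

i) The policy $\pi$ is optimal, and $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge C\varepsilon/2$.

ii) For any given $\Delta\in[4C\varepsilon,1/2]$, we have $\mathrm{Reg}(\pi)\le\Delta/3$ and

$$
\mathbb E[J(\pi)-J(\hat\pi)]\ge\tfrac16\sqrt{C\varepsilon\Delta}.
$$

iii) For any given $\kappa\in[\sqrt{C\varepsilon/8},\,1/8]$,

$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\ge(1+\kappa)\,\mathrm{Reg}(\pi)+\frac{C\varepsilon}{48\kappa}.
$$

For constant $C$ and $\Delta$, part (ii) gives the $\sqrt\varepsilon$ lower bound of [6].

## 5 Conclusion

When the data cover an optimal policy, offline learning pays linearly in the inherent Bellman error, as online learning does. The square root for general comparators is the geometric mean of the misspecification and the comparator's own regret. Learning the finite differences used for policy evaluation attains both rates in polynomial time.

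Two questions remain. We do not know the best dependence on $d$, $H$ and $B$. We also do not know whether the same guarantee is possible without a known bound on $\varepsilon$.

## Appendix

## A Implementation Details

This section proves Lemma 2.2. Fix the data and a value $C\le2\sqrt n$.

**The iteration.** Recall that $\tau\ge n^{-1/2}$, that $I/n\preceq\Lambda_h\preceq2I$, and that $N_h$ is smooth with Hessian norm at most $2\sqrt n$. Together with Lemma 2.1, these facts give a number $K=\mathrm{poly}(n,d,H,B)$ that bounds $|F_C|$, $\|\nabla F_C\|$, and the Lipschitz constant of $\nabla F_C$ on $\mathcal K_{\tau/8}^H$. Set

$$
\alpha=\frac{\tau}{8\max\{C,K+1\}},\qquad\nu=\frac{\tau}{27R\sqrt H}\le1 .
$$

Start from $\theta_h=0$ and $M_h=(R/\sqrt d)I$. At each iteration, estimate $\nabla L_C$ within $\nu$, and add the exact gradient of the log-determinant term to obtain $G$. Then set

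$$
\boldsymbol\Theta^+=\mathrm{Proj}_{\mathcal K^H}(\boldsymbol\Theta-\alpha G),\qquad D=(\boldsymbol\Theta-\boldsymbol\Theta^+)/\alpha .
$$

The projection rescales each $\theta_h$ if necessary and clips the singular values of each $M_h$ at $R/\sqrt d$. Return $\boldsymbol\Theta^+$ as soon as $\|D\|\le4\nu$.

**The iterates stay in $\mathcal K_{\tau/4}^H$.** Inequality (4) below gives $\|\hat T_hf-\hat T_hf'\|_{\Lambda_h}\le\|f-f'\|_\infty$. With Lemma 2.1(a), this shows $\|\nabla_{M_h}L_C\|\le C$, so its estimate has norm at most $2C$.

The singular values of $M_h+\alpha C\tau M_h^{-\top}$ are $\sigma+\alpha C\tau/\sigma$, where $\sigma$ ranges over those of $M_h$. By Weyl's inequality, the smallest singular value before projection is at least

$$
\min_\sigma\ \big(\sigma+\alpha C\tau/\sigma-2\alpha C\big).
$$

For $\sigma\in[\tau/4,\tau/2]$, the expression is at least $\sigma$. For $\sigma>\tau/2$, it is at least $\tau/2-2\alpha C\ge\tau/4$. Clipping at $R/\sqrt d\ge\tau/4$ preserves this bound.

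Each step has length at most $\alpha(K+1)\le\tau/8$. Hence the segment between consecutive iterates lies in $\mathcal K_{\tau/8}^H$.

**Termination.** The projection satisfies

$$
\langle G-D,\boldsymbol\Theta'-\boldsymbol\Theta^+\rangle\ge0\qquad\text{for all }\boldsymbol\Theta'\in\mathcal K^H. \tag{3}
$$

Taking $\boldsymbol\Theta'=\boldsymbol\Theta$ gives $\langle G,D\rangle\ge\|D\|^2$. Since $\alpha K\le1$,

$$
F_C(\boldsymbol\Theta^+)\le F_C(\boldsymbol\Theta)-\tfrac\alpha2\|D\|^2+\alpha\nu\|D\| .
$$

Each nonterminal iteration therefore decreases $F_C$ by at least $4\alpha\nu^2$, so there are at most $K/(2\alpha\nu^2)$ of them.

At termination, $\|\nabla F_C(\boldsymbol\Theta^+)-G+D\|\le\alpha K\|D\|+\nu+\|D\|\le9\nu$. The diameter of $\mathcal K^H$ is at most $3R\sqrt H$, so (3) implies (2) at $\boldsymbol\Theta^+$.

**Sampling.** Both $L_C$ and $\nabla L_C$ are explicit functions, with polynomial Lipschitz constants, of the values and gradients of the $W_h$ at $x_1$ and the $n$ logged next states. Each of these is the mean of a bounded random quantity, namely $g(u)$ or $[z(u),z(u)u^\top]$, and one sample costs one oracle call. By Hoeffding's inequality and a union bound over iterations and values of $C$, polynomially many fresh samples give all the required accuracies with probability $1-\delta/2$. ∎

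## B Omitted Proofs

### B.1 Proof of Lemma 2.1

(a) The function $V_h(x,\cdot)$ is convex and 1-Lipschitz. The Lipschitz claim follows from $\mathbb E\|\theta+Mu\|^2\le\|\Theta\|^2$, applied to a difference of parameters. The lower bound is Jensen's inequality, since $\mathbb Eu=0$.

(b) Since $M$ is invertible, $V_h(x,\cdot)$ is almost surely differentiable at $\theta+Mu$, with gradient $z(u)$. Dominated convergence gives the formula. The last claim holds because $(\theta+Mu)^\top z(u)=g(u)$.

(c) Fix all coordinates except $u_i$. Then $g$ is convex and piecewise linear in $u_i$, with derivative $(Me_i)^\top z(u)$ outside a finite set. Integrate $\tfrac12\psi\,\partial_ig$ by parts over $[-1,1]$, and average over the other coordinates.

(d) By (b), $\nabla W_h=\mathbb E[z(u),z(u)u^\top]$. Apply (c) with $\psi\in\{1,u_1,\dots,u_d\}$. This shows that every entry of $M^\top\nabla W_h$ is bounded by $4R$ and is $2\sqrt{d+1}$-Lipschitz in $\Theta$. On $\mathcal K_m$ we have $\|M^{-1}\|_{\rm op}\le1/m$ and $\|M^{-1}-\tilde M^{-1}\|_{\rm op}\le\|M-\tilde M\|/m^2$. Multiplying by $M^{-\top}$ proves the claim. ∎

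### B.2 Proof of Lemma 3.1

The map $t\mapsto P_hV_{h+1}(\cdot,t)$ is Lipschitz in the supremum norm. The integrals below are therefore uniform limits of Riemann sums, and the triangle inequality for $\mathrm{dist}_h$ extends to them. By Assumption 1.2,

$$
\mathrm{dist}_h\big(P_hV_{h+1}(\cdot,\theta+Mu)\big)\le2R\varepsilon\qquad\text{for all }u\in[-1,1]^d .
$$

Averaging over $u$ proves the second claim.

For the first claim, put $w=M^{-1}q$ and $\psi(u)=1+v^\top u\ge0$. By Lemma 2.1(b),

$$
f(x)=\sum_iw_i\,\mathbb E\big[\psi(u)(Me_i)^\top z(u)\big].
$$

Lemma 2.1(c) writes the $i$th expectation as a signed average of the values $V_{h+1}(x,\theta+Mu)$, with weights that do not depend on $x$. Their total absolute weight is at most

$$
\tfrac12\mathbb E\big[\psi(u^{i+})+\psi(u^{i-})\big]+|v_i|=1+|v_i|\le2 .
$$

Summing over $i$ gives $\mathrm{dist}_h(P_hf)\le4R\varepsilon\|w\|_1$. ∎

### B.3 Proof of Lemma 3.2

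All sums run over $j$ with $h_j=h$. For any numbers $c_j$,

$$
\Big\|(n\Lambda_h)^{-1}\sum_j\varphi_jc_j\Big\|_{\Lambda_h}=\sup_{\|v\|_{\Lambda_h}\le1}\frac1n\sum_j(v^\top\varphi_j)c_j\le\max_j|c_j|, \tag{4}
$$

by the Cauchy–Schwarz inequality. Define

$$
\xi_j(f)=Y_j+f(X_j')-(r_h+P_hf)(X_j,A_j),\qquad c_j=w^\top\varphi_j-(r_h+P_hf)(X_j,A_j).
$$

Then

$$
w-\hat T_hf=(n\Lambda_h)^{-1}\Big(w+\sum_j\varphi_jc_j-\sum_j\varphi_j\xi_j(f)\Big).
$$

Assumption 1.1 gives $\|w\|\le B(2+2R)\le3BR$, so the first term has $\Lambda_h$-norm at most $3BR/\sqrt n$. The second has norm at most $b$ by (4).

For the third, we use the following consequence of [1, Theorem 1]. If the vectors $\varphi_j$ are predictable with norm at most one, and the $\xi_j$ are conditionally centered and $\varsigma$-sub-Gaussian, then with probability at least $1-\delta'$,

$$
\Big\|\sum_j\varphi_j\xi_j\Big\|^2_{(I+\sum_j\varphi_j\varphi_j^\top)^{-1}}\le\varsigma^2\big(d\log(1+n)+2\log(1/\delta')\big).
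$$

For fixed $f$, this applies with $\varsigma=3R$.

The class $\mathcal F_{h+1}$ has $O(d^2)$ bounded parameters. By Lemma 2.1(d) and $\tau\ge n^{-1/2}$, it has a $1/n$-net in the supremum norm whose log-cardinality is $O(d^2\iota)$. Take a union bound over this net and over $h$. By (4), moving from $f$ to the nearest net point changes the third term by at most $2/n$. That term is therefore $O(Rd\sqrt{\iota/n})$ uniformly, with probability at least $1-\delta/2$. Choosing $c_0$ large enough completes the proof. ∎

### B.4 Proof of Lemma 3.3

Abbreviate $W_h=W_h(\cdot,\Theta_h)$, $E_h=\theta_h-\hat T_hW_{h+1}$, and $\mu_h=\mathbb E^\pi[\phi_h(x_h,a_h)]$. Let $w_h^\top\phi_h$ be a best uniform approximation to $r_h+P_hW_{h+1}$. By Lemma 3.1, its error is at most $3R\varepsilon\le1$. Lemma 3.2 then gives

$$
\|\theta_h-w_h\|_{\Lambda_h}\le N_h(E_h)+3R\varepsilon+\beta .
$$

Using Lemma 2.1(a) and $C_\pi\le C$,

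$$
\begin{aligned}
\mathbb E^\pi W_h(x_h)&\ge\theta_h^\top\mu_h\ \ge\ w_h^\top\mu_h-C\|\theta_h-w_h\|_{\Lambda_h}\\
&\ge\mathbb E^\pi\big[r_h(x_h,a_h)+W_{h+1}(x_{h+1})\big]-CN_h(E_h)-C(6R\varepsilon+\beta).
\end{aligned}
$$

Sum over $h$ and use $6R\varepsilon\le\tau$. ∎

### B.5 Proof of Lemma 3.4

Let $s=\kappa/(2H)$, and keep the abbreviations $W_h$ and $E_h$. We apply (2) at one particular $\boldsymbol\Theta'$, which is used only in the analysis.

**Step 1: Constructing the direction.** Start with $f_{H+1}=0$ and $k_{H+1}=0$. For $h=H,\dots,1$, let $q_h^\top\phi_h$ be a best uniform approximation to $r_h+P_hf_{h+1}$, and call its error $b_h$. Define

$$
k_h=\|M_h^{-1}q_h\|_1,\qquad v_h=\frac sd\,\mathrm{sign}(M_h^{-1}q_h),\qquad\Theta_h'=[q_h,\ q_hv_h^\top],
$$

$$
f_h(x)=\langle\nabla W_h(x,\Theta_h),\Theta_h'\rangle .
$$

The function $1+v_h^\top u$ has mean one and is at least $1-s$ on the cube. Let $\tilde\pi$ be the policy that plays $\hat a_h(x,\theta_h+M_hu)$, with $u$ drawn from this density relative to the uniform distribution. Lemma 2.1(b) gives

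$$
f_h(x)=\mathbb E_{a\sim\tilde\pi_h(x)}\big[q_h^\top\phi_h(x,a)\big]. \tag{5}
$$

Lemma 3.1 gives

$$
b_h\le\varepsilon+4R\varepsilon\,k_{h+1}. \tag{6}
$$

**Step 2: Feasibility.** We show by backward induction that $b_h\le1$ and $\|q_h^\top\phi_h\|_\infty\le2(H-h+1)$. Set $q_{H+1}=0$.

Suppose the bound on $q_{h+1}$ holds. Then $\|q_{h+1}\|\le R$, and so $k_{h+1}\le4\sqrt dR/\tau$. By (6) and the definition of $\tau$,

$$
b_h\le\varepsilon+\frac{16R^2\sqrt d\,\varepsilon}{\tau}\le\varepsilon+\tfrac12\le1 .
$$

By (5), $\|f_{h+1}\|_\infty\le2(H-h)$. Hence $\|q_h^\top\phi_h\|_\infty\le1+2(H-h)+1$, which completes the induction.

In particular, $\|q_h\|\le R$ and $\|q_hv_h^\top\|_{\rm op}\le R/\sqrt d$. Thus $\Theta_h'\in\mathcal K$ and $f_h\in\mathcal F_h$. Writing $E_h'=q_h-\hat T_hf_{h+1}$, Lemma 3.2 and $n^{-1/2}\le\beta$ give

$$
N_h(E_h')\le b_h+2\beta. \tag{7}
$$

Telescoping (5) along a trajectory of $\tilde\pi$ gives

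$$
f_1(x_1)\le J(\tilde\pi)+\sum_hb_h. \tag{8}
$$

**Step 3: Applying stationarity.** Differentiate in the direction $\boldsymbol\Theta'-\boldsymbol\Theta$. By Lemma 2.1(b), the derivative of $W_h$ is $f_h-W_h$. Since $\hat T_h$ is affine, the derivative of $E_h$ is $E_h'-E_h$. Convexity of $N_h$ then implies

$$
\langle\nabla L_C(\boldsymbol\Theta),\boldsymbol\Theta'-\boldsymbol\Theta\rangle\le f_1(x_1)+C\sum_hN_h(E_h')-L_C(\boldsymbol\Theta).
$$

The derivative of $\log|\det M_h|$ is

$$
\mathrm{tr}\big(M_h^{-1}q_hv_h^\top\big)-d=\frac sd\,k_h-d .
$$

Substitute these into (2), and use (6), (7), (8) and $C\ge1$:

$$
L_C(\boldsymbol\Theta)\le J(\tilde\pi)+2CH(\varepsilon+\beta)+CHd\tau+\tau+C\Big(8R\varepsilon-\frac{\tau s}{d}\Big)\sum_hk_h .
$$

The last term is nonpositive, because $\tau s/d\ge16R^2\varepsilon/H\ge8R\varepsilon$. Since $\varepsilon\le\tau$, we conclude that

$$
L_C(\boldsymbol\Theta)\le J(\tilde\pi)+4C\Gamma. \tag{9}
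$$

**Step 4: Removing the reweighting.** Let $Q_h^*$ be the optimal action-value function, and let $\mathrm{gap}_h(x,a)=\max_{a'}Q_h^*(x,a')-Q_h^*(x,a)\ge0$. The performance difference identity [10], obtained by telescoping the Bellman equation, states that

$$
\mathrm{Reg}(\pi)=\mathbb E^\pi\sum_h\mathrm{gap}_h(x_h,a_h)\qquad\text{for every }\pi.
$$

At every state, $\tilde\pi$ gives each action at least $1-s$ times its probability under $\pi_{\boldsymbol\Theta}$. Its trajectory law therefore dominates $(1-s)^H$ times that of $\pi_{\boldsymbol\Theta}$, and

$$
\mathrm{Reg}(\tilde\pi)\ge(1-s)^H\,\mathrm{Reg}(\pi_{\boldsymbol\Theta})\ge(1-\kappa/2)\,\mathrm{Reg}(\pi_{\boldsymbol\Theta}).
$$

Combining this with (9) and $(1-\kappa/2)^{-1}\le1+\kappa$ proves the lemma. ∎

### B.6 Proof of Theorem 3.5

Work on the intersection of $\mathcal E$ with the event of Lemma 2.2. Given $\pi$, let $C$ be the smallest grid value that is at least $C_\pi$. It exists because $C_\pi\le\sqrt n$, and it satisfies $C\le2\max\{1,C_\pi\}$. The selection rule and Lemma 3.3 give

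$$
L_{\hat C}(\boldsymbol\Theta^{\hat C})-4\hat C\Gamma\ \ge\ L_C(\boldsymbol\Theta^C)-4C\Gamma-2\Gamma\ \ge\ J(\pi)-7C\Gamma .
$$

Lemma 3.4 now yields $\mathrm{Reg}(\hat\pi)\le(1+\kappa)(\mathrm{Reg}(\pi)+7C\Gamma)$. The claim follows since $1+\kappa\le2$. ∎

### B.7 Proof of Theorem 4.1

Each part uses two MDPs, indexed by $\omega\in\{-1,1\}$, that generate identically distributed data. The law of $\hat\pi$ is then the same in both, so it suffices to bound the value of a fixed policy averaged over $\omega$. Rewards are deterministic. The actions are $\{-1,0,1\}$, and the first-step features are

$$
\phi_1(x_1,1)=(1,0),\qquad\phi_1(x_1,0)=(1/C,0),\qquad\phi_1(x_1,-1)=(0,1).
$$

These satisfy Assumption 1.1 with $B=\sqrt2$.

**(i)** Let $H=1$. Actions $1$, $0$ and $-1$ have rewards $\frac12+\omega C\varepsilon$, $\frac1{2C}$ and $\frac12$. The vector $(\frac12+\omega C\varepsilon,\frac12)$ fits these within $\varepsilon$. Split the data equally between actions $0$ and $-1$, so that every policy has coverage at most $\sqrt2C$. Averaged over $\omega$, each action earns at most $\frac12$, while $J^*$ averages $\frac12+C\varepsilon/2$.

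**(ii)** Let $H=2$, $\sigma=\sqrt{C\varepsilon\Delta}$, and $p=\sigma/\Delta\le\frac12$. The second-step states are $\sigma$, $-\sigma$, and a null state whose features and rewards are zero. For $x=\pm\sigma$, set

$$
\phi_2(x,a)=\tfrac13(a,\ 1+ax),\qquad r_2(x,a)=(\omega\Delta,1)^\top\phi_2(x,a)=\tfrac13\big(1+a(\omega\Delta+x)\big).
$$

These rewards lie in $[0,\frac23]$. First-step rewards are zero, and the transitions are as follows.

- Action $1$ leads to $\pm\sigma$ with probability $\rho_\omega(\pm\sigma)=(1\mp\omega p)/2$.
- Action $0$ leads to each of $\pm\sigma$ with probability $1/(2C)$, and otherwise to the null state.
- Action $-1$ leads to the null state.

Half the data are drawn at $(h,x,a)=(1,x_1,0)$ and half at $(2,\sigma,0)$. Their law does not depend on $\omega$.

*The assumptions hold.* Suppose $\|w^\top\phi_2\|_\infty\le1$. Action $0$ gives $|w_2|\le3$. Differencing actions $\pm1$ gives $|w_1\pm\sigma w_2|\le3$, so $|w_1|\le3$. Hence $B=5$ suffices.

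Given $t$, fit $P_1V_2(\cdot,t)$ exactly at actions $1$ and $-1$. The error at action $0$ is

$$
\frac p{2C}\,\big|V_2(\sigma,t)-V_2(-\sigma,t)\big|\le\frac{p\sigma}{3C}\|t\|=\frac\varepsilon3\|t\|.
$$

Rewards are exactly linear, so Assumption 1.2 holds.

*The learner averages at most $1/3$.* First actions $0$ and $-1$ earn at most $2/(3C)\le1/3$. After first action $1$, the identity $p\Delta=\sigma$ gives

$$
\frac12\sum_{\omega=\pm1}\rho_\omega(x)(\omega\Delta+x)=0\qquad\text{for both }x=\pm\sigma .
$$

Every second-step rule therefore has average value exactly $1/3$.

*A covered policy earns more.* In MDP $\omega$, let $\pi$ play action $1$ first. At $x=\pm\sigma$, it plays $\mathrm{sign}(x)$ with probability $(1-p)/(2\rho_\omega(x))\le1$, and plays $0$ otherwise. The second-step actions $\pm1$ then each have overall probability $(1-p)/2$, so

$$
\mathbb E^\pi\phi_2=\tfrac13\big(0,\ 1+(1-p)\sigma\big),\qquad J(\pi)=\tfrac13\big(1+(1-p)\sigma\big)\ge\tfrac13+\tfrac\sigma6 .
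$$

Its coverage is at most $\max\{\sqrt2C,\sqrt2(1+\sigma)\}\le2C$. Finally, $J^*=(1+\Delta-p\sigma)/3$, so $\mathrm{Reg}(\pi)\le\Delta/3$. For at least one $\omega$, we have $\mathbb E[J(\pi)-J(\hat\pi)]\ge\sigma/6$.

**(iii)** Apply (ii) with $\Delta=C\varepsilon/(16\kappa^2)$, which lies in $[4C\varepsilon,1/2]$. Then

$$
\mathbb E\,\mathrm{Reg}(\hat\pi)-(1+\kappa)\,\mathrm{Reg}(\pi)\ \ge\ \frac\sigma6-\frac{\kappa\Delta}3=\frac{C\varepsilon}{24\kappa}-\frac{C\varepsilon}{48\kappa}=\frac{C\varepsilon}{48\kappa}. \qquad ∎
$$
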